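\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\tO}{\widetilde\Omega}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbf E}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Minimax precision matrix estimation in subquadratic time\\ under weak sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known rate-optimal estimators of a sparse $p\times p$ precision matrix take at least $p^2$ operations. We show that weak sparsity makes this unnecessary. For well-conditioned matrices with columns in an $\ell_q$ ball, $0<q<1$, and $n\le p^{1/4}$ observations, the minimax rate in the spectral norm is attained in time $p^{2+o(1)}n^{-\zeta}$, where $\zeta=\min\{q/2,(1-q)/(2-q)\}$. This comes from a general framework that needs no eigenvalue condition and covers heavy-tailed, non-paranormal and matrix variate data. The framework also recovers bounded-degree graphs from $O(\log p)$ observations in time $O(p^{1.69})$. Under the strong exponential time hypothesis, its guarantee cannot be extended to the element-wise norm, nor to exactly sparse matrices of bounded degree.
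\end{abstract}
\noindent\textbf{keywords:} fine-grained complexity, Gaussian graphical model, Lasso, precision matrix, weak sparsity

\section{Introduction}

The precision matrix $\Omega=\Sigma^{-1}$ describes the conditional dependence among $p$ variables. When $p$ is far larger than the sample size $n$, an estimator of $\Omega$ is judged both by its error and by its running time.

Well-known estimators include the graphical Lasso \citep{fht}, CLIME \citep{cll}, the D-trace estimator \citep{zz} and the sparse column-wise inverse operator (SCIO) of \citet{ll}. A standard parameter space is
\[
\mathcal U_q(s_p,M_p)=\Big\{\Omega\succ0:\ \max_j\sum_{i=1}^p|\omega_{ij}|^q\le s_p,\ \max_j\sum_{i=1}^p|\omega_{ij}|\le M_p\Big\},\qquad 0\le q<1.
\]
The case $q=0$ is called strong sparsity and the case $q>0$ weak sparsity. For constant $s_p$ and $M_p$, the minimax rate in the spectral norm is $(\log p/n)^{(1-q)/2}$ \citep{clz}. \citet{wwl} asked whether a computationally cheap method can reach this rate. They proved that SCIO does, starting from any covariance estimate that is accurate entry by entry. The cost they quote for SCIO is $O(np^2)$ \citep{wj}.

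The data contain only $np$ numbers, and the output is sparse, so a cost of $p^2$ is not obviously necessary. \citet{val} showed that a few unusually correlated pairs can be found in subquadratic time; see also \citet{kkk} and \citet{chen}. Such searches have been used for sparse covariance matrices \citep{pagh,sn}, robust sparse means \citep{pen} and sparse principal components \citep{ip}. For graphical models, \citet{pei} proposed a subquadratic method with a heuristic analysis. We know of no subquadratic estimator with a guarantee on $\mathcal U_q(s_p,M_p)$.

There are two obstacles. First, large correlations do not identify edges. If $\Omega$ is the Laplacian of a bounded-degree expander plus $I/p$, then the variances are bounded, yet all but $O(p)$ entries of $\Sigma$ exceed $1/2$. Second, for polynomially related $n$ and $p$, fast correlation search needs a polynomial gap between signal and noise. The minimax rate, however, is determined by entries within a constant factor of the noise level.

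In this article we overcome both obstacles.
\begin{itemize}
\item SCIO stays accurate when its optimality conditions hold only up to a large factor. This gives the error bounds of \citet{wwl}, up to a factor $n^\epsilon$, in time $np^{2-\epsilon/4+o(1)}$.
\item In the spectral norm the factor $n^\epsilon$ can be removed at an additional cost of $p^{2+o(1)}/d$. Here $d$ is the number of entries per column that the class allows above the noise level. Entries near that level cannot be ignored, but a random sample of them is enough. Under weak sparsity $d$ grows like $(n/\log p)^{q/2}$.
\item Under the strong exponential time hypothesis (SETH), our spectral guarantee requires time $(p/d)^{2-o(1)}$. The element-wise guarantee of \citet{wwl} requires time $p^{2-o(1)}$.
\end{itemize}
Thus, for constant $s_p,M_p$ and $n=p^\gamma$ with small $\gamma>0$, and assuming SETH, the spectral guarantee of \citet{wwl} can be met in time $p^{2-c}$ for some $c>0$ if and only if $q>0$.

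Section 2 states the main results for a general covariance estimate. Section 3 applies them to four kinds of data, and Section 4 discusses their limits. All proofs are in the Appendix.

\section{Main results}

For vectors, $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ are the usual norms. For a matrix $A$, we write $\|A\|_\infty$ for the largest absolute entry, $\|A\|_2$ for the spectral norm and $\|A\|_{L_1}$ for the largest absolute column sum. The matrix $\mathcal T_t(A)$ keeps the entries with $|a_{ij}|>t$ and sets the others to zero. Constants $C,c$ may change from line to line, and $p$ is taken sufficiently large.

Our algorithms are randomized and return a matrix as the list of its nonzero entries. Time is the number of arithmetic operations. For inputs with $O(\log p)$ bits, counting bit operations changes it by a factor $p^{o(1)}$.

We call the covariance estimate $\hS$ the pilot. It is given in factored form and is never multiplied out.
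\begin{itemize}
\item[(A1).] $\Omega\in\mathcal U_q(s_p,M_p)$ for some $0\le q<1$, and $\hS=UU\T$ with $U\in\mR^{p\times r}$ and $2\le r\le p^{1/4}$. Moreover,
\[
\max_j\hat\sigma_{jj}\le K,\qquad \|\hS-\Sigma\|_\infty\le\delta,\qquad \delta\ge K/\sqrt r .
\]
The algorithm receives $U,q,s_p,M_p,K$ and $\delta$.
\end{itemize}
In applications $r\asymp n$ and $\delta\asymp\sqrt{\log p/n}$. Define
\[
\rho=s_p(M_p^2\delta)^{1-q},\qquad d=s_p(M_p^2\delta)^{-q}.
\]
Theorem 2 of \citet{wwl} bounds the error of SCIO by $CM_p^2\delta$ element-wise and by $C\rho$ in the $L_1$ and spectral norms. Each column of $\Omega$ has at most $d$ entries larger than $M_p^2\delta$ in absolute value.

\subsection{A relaxation of SCIO}

SCIO estimates the column $\beta^*=\Omega e_i$ by minimizing
\begin{equation}\label{scio}
F(\beta)=\tfrac12\beta\T\hS\beta-e_i\T\beta+\lambda|\beta|_1 .
\end{equation}
We take $\lambda=4M_p\delta$ and write $z=\hS\beta-e_i$. For $L\ge1$, call $\beta$ an \emph{$L$-relaxed solution} if
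\begin{equation}\label{relax}
|z|_\infty\le2L\lambda,\qquad\text{and}\qquad z_j\sgn(\beta_j)\le-\lambda/2\ \text{ whenever }\beta_j\ne0 .
\end{equation}
The second condition involves only the support of $\beta$ and is cheap to check. The first involves all $p$ coordinates, and there we allow the factor $L$.

\begin{theorem}\label{t1}
Assume (A1). If $\beta$ is an $L$-relaxed solution, then $h=\beta-\beta^*$ satisfies
\[
|h|_\infty\le19LM_p^2\delta,\qquad |h|_1\le380L^2\rho,\qquad h\T\Sigma h\le7220L^3M_p\delta\rho .
\]
If every column of $B$ is an $L$-relaxed solution, then $\tO=\mathcal T_{38LM_p^2\delta}\{(B+B\T)/2\}$ satisfies
\[
\|\tO-\Omega\|_\infty\le57LM_p^2\delta,\qquad \|\tO-\Omega\|_{L_1}\le57L\rho .
\]
\end{theorem}

To compute relaxed solutions we use the two moves of the stagewise Lasso \citep{zy}. Start from $\beta=0$ and put $\eta=\lambda/(2K)$.
\begin{itemize}
\item \emph{Backward move.} If $\beta_j\ne0$ and $z_j\sgn(\beta_j)>-\lambda/2$, replace $\beta_j$ by $\beta_j-\eta\sgn(\beta_j)$.
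\item \emph{Forward move.} If $|z_j|>2\lambda$, replace $\beta_j$ by $\beta_j-\eta\sgn(z_j)$.
\end{itemize}
A forward move needs just one large coordinate of $z$, however many there are. The search for it may also fail whenever $|z|_\infty\le2L\lambda$. These two freedoms let us search for all $p$ columns together in subquadratic time. Approximate inner product search was used inside greedy optimization by \citet{drt} and \citet{xss}.

\begin{theorem}\label{t2}
Assume (A1) and fix $0<\epsilon\le1/2$. With probability $1-O(p^{-1})$, one can compute $r^\epsilon$-relaxed solutions for all $p$ columns, each with at most $r$ nonzero entries, in total time $rp^{2-\epsilon/4+o(1)}$.
\end{theorem}

\subsection{The exact rate under weak sparsity}

We now remove the factor $L$. Suppose that $B$ has at most $r$ nonzero entries per column, and that the columns $h_i$ of $B-\Omega$ satisfy
\begin{equation}\label{init}
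\|B\|_{L_1}\le2M_p,\qquad \max_ih_i\T\Sigma h_i\le M_p^2\delta .
\end{equation}
Consider the de-sparsified estimator of \citet{jv} and its thresholded version,
\begin{equation}\label{Y}
Y=B+B\T-B\T\hS B,\qquad A=\mathcal T_{2\tau}(Y),\qquad\tau=5M_p^2\delta .
\end{equation}
The matrix $A$ has error $O(\rho)$, but it is too expensive to compute. We compute a random sparsification of it, in the spirit of \citet{am}, without ever finding the entries that are left out.

Put $m=\lceil d\rceil$, $\ell=\lceil\log^2p\rceil$ and $\pi_l=\min(1,4^l\ell/m)$ for $l=0,1,\dots$. Let $l_*$ be the first $l$ with $\pi_l=1$. The \emph{level} of a nonzero entry $a_{ji}$ is the largest $l\le l_*$ with $|a_{ji}|>2^{l+1}\tau$. Give each column $i$ a uniformly random group $g(i)\in\{1,\dots,m\}$. For each row $j$ and group $g$, draw $u_{jg}$ uniformly from $[0,1]$. All draws are independent. Define $\hat a_{ji}=0$ if $a_{ji}=0$, and
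\begin{equation}\label{est}
\hat a_{ji}=\frac{a_{ji}}{\pi_l}\,\mathbf 1\{u_{j,g(i)}\le\pi_l\}\ \text{ if $a_{ji}$ has level $l$},\qquad \hO=\frac{\widehat A+\widehat A\T}2 .
\end{equation}
Each step up in level multiplies the number of sampled rows by four. It also doubles the size of the entries sought, so that four times as many rows can be tested at once. Every level therefore has the same cost.

\begin{theorem}\label{t3}
Assume (A1) and $\rho\le M_p$, and let $B$ be as in \eqref{init}. With probability $1-O(p^{-1})$, the estimator \eqref{est} can be computed from $U$ and $B$ in time $p^{2+o(1)}/d$ and satisfies
\[
\|\hO-\Omega\|_2\le C\rho
\]
for an absolute constant $C$. In particular, if $10^4r^{3\epsilon}\rho\le M_p$ for a fixed $0<\epsilon\le1/2$, this error is attained from $U$ alone in time
\[
p^{o(1)}\Big(\frac{p^2}{d}+rp^{2-\epsilon/4}\Big).
\]
\end{theorem}

\begin{remark}
None of these theorems bounds $\|\Sigma\|_2$ or assumes irrepresentability or decay of correlations. The condition $10^4r^{3\epsilon}\rho\le M_p$ is the sparsity condition of \citet{wwl} with a small polynomial margin.
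\end{remark}

\subsection{Computational lower bounds}

We use SETH in its randomized form: for every $c>0$ there is a $k$ such that no randomized algorithm decides $k$-SAT on $N$ variables in time $O(2^{(1-c)N})$.

\begin{theorem}\label{t4}
Assume SETH. Fix $0\le q<1$, $0<\gamma\le1/4$ and $C,c>0$. Let $s_p=6$, $M_p=K=2$, $r=\lfloor p^\gamma\rfloor$ and $\delta=C_0\sqrt{\log p/r}$, where $C_0$ is a large absolute constant. No algorithm achieves either of the following with probability $2/3$ on every input satisfying (A1):
\begin{itemize}
\item[(i)] $\|\hO-\Omega\|_\infty\le C\delta$ in time $O(p^{2-c})$;
\item[(ii)] $\|\hO-\Omega\|_2\le C\rho$ in time $O\{(p/d)^{2-c}\}$.
\end{itemize}
This remains true if the eigenvalues of $\Sigma$ are known to lie in $[1/2,2]$.
\end{theorem}

Part (i) shows that SCIO itself needs time $p^{2-o(1)}$ in the worst case, and that the factor $r^\epsilon$ in Theorem \ref{t2} cannot be replaced by a constant. For $q=0$ we have $d=6$, so part (ii) also gives $p^{2-o(1)}$. For $q>0$ and $\gamma\le(1-q)/42$, Theorem \ref{t3} with $\epsilon=(1-q)/7$ gives time $p^{2-\gamma q/2+o(1)}$.

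\section{Applications of the framework}

Let $X_1,\dots,X_n$ be independent copies of a vector $X$ with mean $\mu$, where $\log p\le n\le p^{1/4}$. In each setting below we give a factored pilot with $r\asymp n$ and bounded diagonal such that
\begin{equation}\label{pilot}
\|\hS-\Sigma\|_\infty\le C_0\sqrt{\log p/n}\quad\text{with probability }1-O(p^{-1}).
\end{equation}

\subsection{Sample covariance matrix}

\begin{itemize}
\item[(A2).] There are constants $c_1,K_1>0$ such that every coordinate of $X$ satisfies $\mE\exp\{c_1(X^{(j)}-\mu_j)^2\}\le K_1$.
\end{itemize}
The sample covariance matrix is $UU\T$ with $U=n^{-1/2}(X_1-\bar X,\dots,X_n-\bar X)$. Under (A2) it satisfies \eqref{pilot} by Bernstein's inequality. We first consider constant accuracy.

\begin{corollary}\label{c1}
Assume (A2) and $\|\Omega\|_{L_1}\le M$, and fix $t_0>0$. There is a constant $C_1$, depending only on $M,t_0,c_1,K_1$, with the following property. From $n=\lceil C_1\log p\rceil$ observations, a matrix $B$ with $\|B-\Omega\|_\infty\le t_0$ can be computed in time $O(p^{1.69})$, with probability $1-O(p^{-1})$.
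\end{corollary}

If the nonzero entries of $\Omega$ exceed $2t_0$ in absolute value, then $\mathcal T_{t_0}(B)$ recovers the graph exactly. For vanishing errors, put
\[
\rho_n=s_pM_p^{2-2q}\Big(\frac{\log p}n\Big)^{(1-q)/2},\qquad d_n=s_pM_p^{-2q}\Big(\frac n{\log p}\Big)^{q/2}.
\]

\begin{corollary}\label{c2}
Assume (A2), $\Omega\in\mathcal U_q(s_p,M_p)$, $\log p=o(n)$ and $n\le p^{1/4}$. Fix $0<\epsilon\le1/2$. Each of the following is achieved with probability $1-O(p^{-1})$.
\begin{itemize}
\item[(a)] $\|\tO-\Omega\|_\infty\le Cn^\epsilon M_p^2\sqrt{\log p/n}$ and $\|\tO-\Omega\|_{L_1}\le Cn^\epsilon\rho_n$, in time $np^{2-\epsilon/4+o(1)}$.
\item[(b)] If $n^{3\epsilon}\rho_n=o(M_p)$, then $\|\hO-\Omega\|_2\le C\rho_n$, in time $p^{o(1)}(p^2/d_n+np^{2-\epsilon/4})$.
\item[(c)] If $s_p$ and $M_p$ are constants and $\|\Sigma\|_2\le\kappa$ for a known constant $\kappa$, then
\[
\|\hO-\Omega\|_2\le C\Big(\frac{\log p}n\Big)^{(1-q)/2}\quad\text{in time}\quad\frac{p^{2+o(1)}}{n^{\zeta}},\qquad\zeta=\min\Big\{\frac q2,\frac{1-q}{2-q}\Big\}.
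\]
\end{itemize}
\end{corollary}

The error in (c) is the minimax rate of \citet{clz}, with no extra logarithmic factor. For every $q>0$ and $n=p^\gamma$ with $0<\gamma\le1/4$, the time is polynomially smaller than the number of entries of $\hS$.

\begin{remark}
The gain $n^\zeta$ does not come from fast matrix multiplication. With ordinary matrix products, and exact gradients in the initial step, the proof of (c) gives time $n^{1-\zeta}p^2(\log p)^{O(1)}$. This already improves on $np^2$.
\end{remark}

\subsection{Robust matrix estimation}

The Huber-type pilot used by \citet{wwl} has no low-rank factorization, so we clip the data instead, as in \citet{fwz}. Put $r=\lfloor n/2\rfloor$ and $W_k=(X_{2k}-X_{2k-1})/\sqrt2$. Clip each coordinate of $W_k$ to $[-H,H]$, where $H=(n/\log p)^{1/4}$. Let the columns of $U$ be the clipped vectors divided by $\sqrt r$.

\begin{proposition}\label{p1}
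If $\max_j\mE(X^{(j)}-\mu_j)^4$ is bounded by a constant, this pilot satisfies \eqref{pilot}. Corollaries \ref{c1} and \ref{c2} hold with this condition in place of (A2).
\end{proposition}

\subsection{Rank-based estimation}

Suppose that $(f_1(X^{(1)}),\dots,f_p(X^{(p)}))\sim N(0,\Sigma)$, where the $f_j$ are unknown strictly increasing functions and $\Sigma$ is a correlation matrix \citep{llw}. We use normal scores, which give a factored pilot; see \citet{ns} for a recent study of such matrices. With $\Phi$ the standard normal distribution function, put $\alpha_k=n\int_{(k-1)/n}^{k/n}\Phi^{-1}(u)\,du$. Let $U_{jk}=n^{-1/2}\alpha_{R_{jk}}$, where $R_{jk}$ is the rank of observation $k$ in coordinate $j$.

\begin{proposition}\label{p2}
In the non-paranormal model this pilot satisfies \eqref{pilot}. Corollaries \ref{c1} and \ref{c2} hold with this model in place of (A2).
\end{proposition}

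\subsection{Matrix data estimation}

Suppose that the observations are $f\times p$ Gaussian matrices with covariance $\Sigma\otimes\Psi$, where both factors are correlation matrices. The pilot of \citet{zhou} for $\Sigma$ is the Gram matrix of $p$ unit vectors in $\mR^{nf}$. Under the conditions of Theorem 4.1 of that paper, it satisfies \eqref{pilot} with $nf$ in place of $n$. Parts (a) and (b) of Corollary \ref{c2} then hold for $\Sigma^{-1}$ with the same replacement.

\section{Discussion}

Weak sparsity is usually introduced to make a model more realistic. Our results show that it also changes the cost of rate-optimal estimation. The error of an optimal estimator is then spread over many entries in each column, and in the spectral norm a random sample can stand in for them.

The results are theoretical, and we make no claim about running times at moderate $p$. Theorem \ref{t4} concerns guarantees that hold for every accurate pilot, which is the form of Theorems \ref{t1}--\ref{t3} and of the main theorem of \citet{wwl}. It is not an average-case lower bound for independent Gaussian samples. It also leaves a gap between $p^2/d^2$ and $p^2/d$. Finally, we do not know whether the exact rate in the $L_1$ norm can be reached in subquadratic time.

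\section{Appendix}

\subsection{Auxiliary results}

\emph{Thresholding.} Call a matrix $A$ \emph{$t$-accurate} if $|a_{ij}-\omega_{ij}|\le\min(|\omega_{ij}|,3t)$ for all $i,j$, and $a_{ij}=0$ whenever $|\omega_{ij}|\le t$. If $\|Y-\Omega\|_\infty\le t$, then $\mathcal T_{2t}(Y)$ is $t$-accurate, because a retained entry has $|\omega_{ij}|>t$ and a deleted one has $|\omega_{ij}|\le3t$. A $t$-accurate matrix has at most $s_pt^{-q}$ nonzero entries in each row and column, and
\begin{equation}\label{acc}
\|A\|_{L_1}\le2M_p,\qquad\|A-\Omega\|_{L_1}\le s_p(3t)^{1-q},\qquad\max_i|(A-\Omega)e_i|_2^2\le s_p(3t)^{2-q}.
\end{equation}

\emph{Matrix products.} Two $N\times N$ matrices can be multiplied in time $O(N^{2.373})$ \citep{lg14}. An $N\times N^{0.3}$ matrix and an $N^{0.3}\times N$ matrix can be multiplied in time $N^{2+o(1)}$ \citep{lg12}. Splitting into blocks with $N=p^{5/6}$ shows that
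\begin{equation}\label{mm}
\text{a $p_1\times D$ by $D\times p_2$ product costs $p_1p_2p^{o(1)}$ if $D\le p^{1/4}$ and $p_1,p_2\ge p^{5/6}$.}
\end{equation}

The next lemma is a one-sided form of the powering and bucketing method of \citet{val}; compare \citet{kkk} and \citet{chen}.

\begin{lemma}\label{screen}
Let $G=UV\T$ with $U\in\mR^{p_1\times r}$, $V\in\mR^{p_2\times r}$ and $p_1,p_2\le p$. Let $t>0$ and $L\ge1$, and let $k,b$ be positive integers with $3b\le L^{2k}$. Split the rows into $\lceil p_1/b\rceil$ buckets of size at most $b$. One can flag pairs $(J,i)$, consisting of a bucket and a column, so that with probability at least $1-p^{-3}$:
\begin{itemize}
\item[(i)] every flagged pair has $\max_{j\in J}|G_{ji}|>t$;
\item[(ii)] every pair with $\max_{j\in J}|G_{ji}|>Lt$ is flagged.
\end{itemize}
With $D=\binom{r+k-1}k\le r^k$, the cost is $O(\log p)$ products of a $\lceil p_1/b\rceil\times D$ matrix and a $D\times p_2$ matrix, plus $O(pDk\log p)$ operations.
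\end{lemma}

\noindent\emph{Proof.} By the multinomial theorem, $G_{ji}^k=\varphi_j\T\psi_i$, where $\varphi_j\in\mR^D$ depends only on row $j$ of $U$ and $\psi_i\in\mR^D$ only on row $i$ of $V$. For independent random signs $\xi_j$, one matrix product gives all the sums
\[
S_{J,i}=\Big(\sum_{j\in J}\xi_j\varphi_j\Big)\T\psi_i=\sum_{j\in J}\xi_jG_{ji}^k .
\]
Average $S_{J,i}^2$ over $C\log p$ independent repetitions. By the Johnson--Lindenstrauss lemma for random signs \citep{ach}, with probability at least $1-p^{-3}$ every average lies between $1/2$ and $3/2$ times $\sum_{j\in J}G_{ji}^{2k}$. Flag a pair if its average exceeds $\frac32bt^{2k}$. A flagged pair has $\sum_{j\in J}G_{ji}^{2k}>bt^{2k}$, which gives (i). An entry larger than $Lt$ makes the average exceed $\frac12L^{2k}t^{2k}\ge\frac32bt^{2k}$, which gives (ii). \hfill$\square$

\subsection{Proof of Theorem \ref{t1}}

Put $w=\hS\beta^*-e_i=(\hS-\Sigma)\beta^*$, so that $|w|_\infty\le M_p\delta$. By \eqref{relax}, the vector $v=\hS h=z-w$ satisfies
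\[
|v|_\infty\le9LM_p\delta,\qquad\beta_jv_j\le-M_p\delta|\beta_j|\quad\text{for all }j .
\]
Since $\hS$ is positive semidefinite, for any index set $J$,
\[
0\le h\T v=h_J\T v_J-(\beta^*_{J^c})\T v_{J^c}+\beta_{J^c}\T v_{J^c}
\le9LM_p\delta\big(|h_J|_1+|\beta^*_{J^c}|_1\big)-M_p\delta|\beta_{J^c}|_1 .
\]
Therefore
\begin{equation}\label{cone}
|h|_1\le|h_J|_1+|\beta^*_{J^c}|_1+|\beta_{J^c}|_1\le10L\big(|h_J|_1+|\beta^*_{J^c}|_1\big).
\end{equation}
The choice $J=\emptyset$ gives $|h|_1\le10LM_p$. Hence
\[
|\Sigma h|_\infty\le|v|_\infty+\delta|h|_1\le19LM_p\delta,\qquad|h|_\infty\le M_p|\Sigma h|_\infty\le t:=19LM_p^2\delta .
\]
So far we have used only $\|\Omega\|_{L_1}\le M_p$ and no sparsity.

Now take $J=\{j:|\beta_j^*|>t\}$. Then $|J|\le s_pt^{-q}$ and $|\beta^*_{J^c}|_1\le s_pt^{1-q}$, so \eqref{cone} gives $|h|_1\le20Ls_pt^{1-q}\le380L^2\rho$. The third bound follows from $h\T\Sigma h\le|h|_1|\Sigma h|_\infty$. Finally, $\tO$ is $t$-accurate, and its bounds follow from the definition and \eqref{acc}. \hfill$\square$

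\subsection{Proof of Theorem \ref{t2}}

We first count the moves for one column. All coordinates stay in $\eta\mathbb Z$, so a backward move lowers $|\beta|_1$ by exactly $\eta$. Since $K\eta^2/2=\lambda\eta/4$, it changes $F$ by at most
\[
\lambda\eta/2+\lambda\eta/4-\lambda\eta=-\lambda\eta/4 .
\]
A forward move changes $F$ by at most $-2\lambda\eta+\lambda\eta/4+\lambda\eta\le-\lambda\eta/4$. On the other hand, $F(0)=0$, and with $h,w$ as above,
\[
F(\beta)=\tfrac12h\T\hS h+w\T\beta+\lambda|\beta|_1-\tfrac12(\beta^*)\T\hS\beta^*\ge-\tfrac12KM_p^2 .
\]
So any sequence of moves has length at most $4K^2M_p^2/\lambda^2=K^2/(4\delta^2)\le r/4$. This also bounds the size of the support.

Let $L=r^\epsilon$, and let $k\ge1$ be the largest integer with $r^k\le p^{1/4}$. Then $r^{2k}>p^{1/4}$, so $b=\lfloor p^{\epsilon/4}/3\rfloor$ satisfies $3b\le L^{2k}$. The algorithm stores the current matrix $B$ together with $V=B\T U$, and works in rounds.
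\begin{enumerate}
\item In each unfinished column, make backward moves until none is available.
\item Apply Lemma \ref{screen}, with fresh randomness and $t=2\lambda$, to $G=UV\T=\hS B$.
\item For each unfinished column $i$, compute $z_j$ on the bucket containing $i$, and on one other flagged bucket if there is one. If some computed $|z_j|$ exceeds $2\lambda$, make one forward move. Otherwise declare the column finished.
\end{enumerate}
For $j\ne i$ we have $z_j=G_{ji}$. By part (i) of the lemma, a column is declared finished only if no bucket other than its own is flagged. By part (ii), it then has $|z|_\infty\le2L\lambda$. Step 1 ensures the second condition in \eqref{relax}. Each unfinished column makes a move in every round, so there are at most $K^2/(4\delta^2)+1\le r$ rounds. The failure probability is at most $rp^{-3}$.

Computing one $z_j$, or updating $V$ after one move, costs $O(r)$. Step 1 thus costs $O(pr^3)=O(rp^{3/2})$ over the whole run. In each round, Step 2 costs $p^{2+o(1)}/b$ by \eqref{mm}, and Step 3 costs $O(pbr)=O(p^{11/8})$. The total is $rp^{2-\epsilon/4+o(1)}$. \hfill$\square$

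\subsection{Proof of Theorem \ref{t3}}

\emph{The matrix $A$.} Expanding the products gives
\begin{equation}\label{newton}
Y-\Omega=-(B-\Omega)\T\Sigma(B-\Omega)-B\T(\hS-\Sigma)B .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{init}, $\|Y-\Omega\|_\infty\le M_p^2\delta+4M_p^2\delta=\tau$. So $A$ is symmetric and $\tau$-accurate. It has at most $d$ nonzero entries in each row and column, and $\|A-\Omega\|_2\le\|A-\Omega\|_{L_1}\le15\rho$.

If $d<1$, then $A=0$ and we are done. Otherwise $m\le2d$, so $m\tau\le10\rho$. Also $M_p\ge\omega_{11}\ge1/\sigma_{11}\ge1/(K+\delta)$. Together with $\rho\le M_p$, this gives
\[
d=\frac{\rho}{M_p^2\delta}\le\frac1{M_p\delta}\le\sqrt r+1,\qquad\text{so}\qquad m\le3p^{1/8}.
\]

\emph{The sampling error.} The number of nonzero entries of a given row of $A$ in a given group is binomial with mean at most one. It exceeds $\nu=\lceil\log p\rceil$ with probability at most $1/\nu!\le p^{-4}$. We condition on groups for which all these numbers are at most $\nu$. Then
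\[
\widehat A-A=\sum_{j=1}^p\sum_{g=1}^me_jx_{jg}\T,
\]
where $x_{jg}\T$ is the part of row $j$ of $\widehat A-A$ lying in group $g$. It is a function of $u_{jg}$ alone. So the vectors $x_{jg}$ are independent and centered, and each has at most $\nu$ nonzero coordinates.

Entries of level $l_*$ have no sampling error. An entry of level $l<l_*$ has $|a_{ji}|\le2^{l+2}\tau$ and $\pi_l=4^l\ell/m$, whence
\[
|\hat a_{ji}-a_{ji}|\le\frac{4m\tau}\ell,\qquad\mE(\hat a_{ji}-a_{ji})^2\le\frac{16m\tau^2}\ell .
\]
Each summand therefore has spectral norm at most $R=4\sqrt\nu\,m\tau/\ell$. A vector $x$ with at most $\nu$ nonzero coordinates satisfies $xx\T\preceq\nu\operatorname{diag}(x_1^2,\dots,x_p^2)$. Since each row and column of $A$ has at most $m$ nonzero entries,
\[
\max\Big\{\Big\|\sum_{j,g}\mE|x_{jg}|_2^2\,e_je_j\T\Big\|_2,\ \Big\|\sum_{j,g}\mE x_{jg}x_{jg}\T\Big\|_2\Big\}\le\sigma^2:=\frac{16\nu m^2\tau^2}\ell .
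\]
The matrix Bernstein inequality \citep[Theorem 1.6]{tropp} now gives, with probability at least $1-p^{-1}$,
\[
\|\widehat A-A\|_2\le C(\sigma\sqrt{\log p}+R\log p)\le Cm\tau\le C\rho .
\]
Averaging with the transpose does not increase the error, so $\|\hO-\Omega\|_2\le C\rho$.

\emph{The running time.} Compute $V=B\T U$ in time $O(pr^2)$, and let $G=VV\T$. Any one entry of $G$ or $Y$ then costs $O(r)$. Let $\mathcal S$ be the support of $B+B\T$. It has at most $2pr$ elements, and we evaluate $Y$ on all of them. Outside $\mathcal S$ we have $Y=-G$.

For each group $g$ and each $l\le l_*$, put $I_g=\{i:g(i)=g\}$ and $J_{gl}=\{j:u_{jg}\le\pi_l\}$. By Chernoff's bound, with probability $1-O(p^{-1})$, all these sets satisfy $|I_g|\le2p/m$ and $|J_{gl}|\le2p\pi_l$. A nonzero $\hat a_{ji}$ of level $l$ lies in $J_{gl}\times I_g$ for $g=g(i)$ and has $|Y_{ji}|>2^{l+1}\tau$. It therefore suffices to list, for each $g$ and $l$, the entries of $G$ in $J_{gl}\times I_g$ that exceed $2^{l+1}\tau$ in absolute value.

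For $l=0$ we compute the whole block, which has at most $2p\ell/m$ rows. For $l\ge1$ we apply Lemma \ref{screen} to the block with
\[
k=1,\qquad t=2\tau,\qquad L=2^l,\qquad b=4^{l-1},
\]
and evaluate every entry of every flagged pair. Part (ii) of the lemma shows that no required entry is missed. The number of buckets is at most $8p\ell/m+1$ at every level. By \eqref{mm}, padding with zeros if needed, each block costs $(p/m)^2p^{o(1)}$ apart from these evaluations. There are $O(m\log p)$ blocks, which cost $p^{2+o(1)}/m$ in total.

By part (i) of the lemma, each flagged pair contains an entry with $|G_{ji}|>2\tau$. Such an entry lies in $\mathcal S$ or in the support of $A$. At a fixed level, distinct pairs contain disjoint sets of entries, so at most $2pr+pm=O(pr)$ pairs are flagged. Since $\pi_{l-1}<1$, we have $b\le m$. All the evaluations thus cost $O(pr^2m\log p)$, which is at most $p^2/m$.

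\emph{The last assertion.} Take $B$ from Theorem \ref{t2}. If $10^4r^{3\epsilon}\rho\le M_p$, then Theorem \ref{t1} with $L=r^\epsilon$ gives $|h_i|_1\le M_p$ and $h_i\T\Sigma h_i\le M_p^2\delta$. So \eqref{init} holds. \hfill$\square$

\subsection{Proof of Theorem \ref{t4}}

We use the following result of \citet{km}. Given $\phi_1,\dots,\phi_N\in\{0,1\}^m$ with $m=N^{o(1)}$, let $W=\max_{a\ne a'}\phi_a\T\phi_{a'}$. Under SETH, for any constants $L>1$ and $c'>0$, no algorithm approximates $W$ within a factor $L$ in time $O(N^{2-c'})$.

Suppose that an algorithm as in (i) or (ii) exists. We may assume $c\le1/2$ and $W\ge1$. Let $L$ be a large constant, and call a pair $\{a,a'\}$ \emph{heavy} if $\phi_a\T\phi_{a'}>W/L$. We produce a list of pairs that contains a heavy pair with probability $1-o(1)$. Evaluating all listed pairs then approximates $W$ within a factor $L$.

\emph{Isolating a pair.} First list $N^{2-c/4}\log N$ random pairs. This succeeds if there are more than $N^{c/4}$ heavy pairs, so assume there are at most that many. For each possible value of $W$ in $\{1,\dots,m\}$, run $N^{c/2}\log N$ independent trials. In a trial, keep each vector with probability $\pi=N^{-c/4}/2$ and replace the others by zero. Fix a maximizing pair $\{a,a'\}$. Given that it is kept, any other heavy pair is kept with probability at most $\pi$. So with probability at least $\pi^2/2$ it is the only heavy pair kept. Consider such a trial, with the correct value of $W$.

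\emph{Building the pilot.} Put $\nu=1$ in case (i) and $\nu=\lceil(L\delta)^{-q}\rceil\asymp d$ in case (ii). Let $p$ be the least integer with $p\ge N\nu$, so that $p/\nu\asymp N$. Put $\theta=L\delta/2$. Since $q<1$, the product $\nu\theta$ is polynomially small in $p$.

Choose disjoint sets $I_1,\dots,I_N\subset\{1,\dots,p\}$ of size $\nu$. Let $Q\in\mR^{p\times m}$ have every row in $I_x$ equal to $\sqrt{\theta/W}\,\phi_x\T$, for $x=1,\dots,N$, and all other rows zero. Let $\Delta$ be the part of $QQ\T$ on the diagonal blocks $I_x\times I_x$. Then $\|\Delta\|_2\le\nu\theta m=o(1)$. Draw $Z\in\mR^{p\times(r-m)}$ with independent $N(0,I-\Delta)$ columns, and set
\[
U=\big(Z/\sqrt{r-m},\ Q\big).
\]
Each block of $\Delta$ is a multiple of the all-ones matrix, so this takes time $O(pr)$, which is at most $N^{3/2}$.

With probability $1-o(1)$, $ZZ\T/(r-m)$ is within $\delta/4$ of $I-\Delta$ in every entry. Rounding $U$ to $O(\log p)$ bits changes the entries of $UU\T$ by at most another $\delta/4$. The matrix $QQ\T-\Delta$ equals $\theta$ on $I_a\times I_{a'}$ and on its transpose, and is at most $\theta/L=\delta/2$ elsewhere. Write $\mathbf 1_a$ for the indicator vector of $I_a$, and put
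\[
S=\mathbf 1_a\mathbf 1_{a'}\T+\mathbf 1_{a'}\mathbf 1_a\T,\qquad P=\mathbf 1_a\mathbf 1_a\T+\mathbf 1_{a'}\mathbf 1_{a'}\T,\qquad\Sigma=I+\theta S .
\]
Then $\|UU\T-\Sigma\|_\infty\le\delta$, and the eigenvalues of $\Sigma$ are $1$ and $1\pm\nu\theta$. From $S^2=\nu P$ and $SP=\nu S$ we get
\[
\Omega=I+\frac{\nu\theta^2P-\theta S}{1-\nu^2\theta^2}.
\]
Each column of $\Omega-I$ has at most $2\nu$ nonzero entries, all at most $L\delta$ in absolute value. Hence $\sum_i|\omega_{ij}|^q\le2+2\nu(L\delta)^q\le6$ and $\|\Omega\|_{L_1}\le2$. So (A1) holds.

\emph{Recovering the pair.} Run the assumed algorithm on $U$, stopping it at its time limit. For each nonzero output entry in a block $I_x\times I_y$ with $x\ne y$, list $\{x,y\}$. If $\hO$ vanished on $I_a\times I_{a'}$, we would have $\|\hO-\Omega\|_\infty\ge L\delta/2$ in case (i), and
\[
\|\hO-\Omega\|_2\ge\nu\theta\ge(L\delta)^{1-q}/2
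\]
in case (ii). As $\rho=6(4\delta)^{1-q}$, either bound contradicts the guarantee when $L$ is large. So each trial with the correct $W$ lists $\{a,a'\}$ with probability at least $\pi^2/4$, and some trial does so with probability $1-o(1)$.

Each call takes time $O(N^{2-c})$. The total time is $N^{2-c/4+o(1)}$, which contradicts the quoted result. \hfill$\square$

\subsection{Proofs of the corollaries and propositions}

We work on the event in \eqref{pilot}, where (A1) holds with $\delta=C_0\sqrt{\log p/n}$ and a constant $K$.

\medskip\noindent\textbf{Proof of Corollary \ref{c1}.}
Run the algorithm of Theorem \ref{t2} with
\[
L=\frac{t_0}{19M^2\delta},\qquad b=\lceil\sqrt p\,\rceil,\qquad k=\Big\lceil\frac{\log(3b)}{2\log L}\Big\rceil .
\]
The first bound of Theorem \ref{t1}, which needs no sparsity, gives $\|B-\Omega\|_\infty\le t_0$. The number of rounds is at most $K^2/(4\delta^2)+1=O(1)$. Since $L\asymp\sqrt{C_1}$,
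\[
\log D\le k\log\{e(1+r/k)\}\le\frac{\log C_1+\log\log C_1+O(1)}{2\log C_1+O(1)}\,(1+o(1))\log p,
\]
where the $O(1)$ terms do not depend on $C_1$. For large $C_1$ we thus have $D\le p^{0.501}$. Each product in Lemma \ref{screen} splits into $O(p^{0.501})$ square products of side $\lceil\sqrt p\,\rceil$, and costs $O(p^{0.501+2.373/2})=O(p^{1.688})$. There are $O(\log p)$ such products, and all other work is at most $p^{1.501+o(1)}$. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{c2}.}
Parts (a) and (b) follow directly from Theorems \ref{t1}--\ref{t3}. For (c) we construct a matrix $B$ satisfying \eqref{init} in a different way.

Define $t_*$ by $\kappa s_p(3t_*)^{2-q}=M_p^2\delta$, so that $t_*\asymp\delta^{1/(2-q)}$. Choose a constant $t_0$ such that $5\kappa s_p(3t)^{2-q}\le t/2$ for all $t\le t_0$. Apply Corollary \ref{c1} to the first $\lceil C_1\log p\rceil$ observations, then symmetrize and threshold. This gives a symmetric $t_0$-accurate matrix in time $O(p^{1.69})$.

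Suppose that $B$ is symmetric and $t$-accurate with $t_*<t\le t_0$. Form $Y$ as in \eqref{Y}, using the full sample. By \eqref{acc} and \eqref{newton},
\[
\|Y-\Omega\|_\infty\le\kappa s_p(3t)^{2-q}+4M_p^2\delta\le5\kappa s_p(3t)^{2-q}\le t/2 .
\]
So $\mathcal T_t(Y)$ is symmetric and $(t/2)$-accurate. After $O(\log n)$ such steps we have $t_*/2<t\le t_*$, and \eqref{init} follows from \eqref{acc}. Every iterate has $O(t_*^{-q})$ nonzero entries per column, which is at most $r$.

To compute $\mathcal T_t(Y)$, evaluate $Y$ on the support of $B$, and list the entries of $G=B\T\hS B$ that exceed $t_*$ in absolute value. For the listing, use Lemma \ref{screen} with threshold $5M_p^2\delta$ and
\[
k=1,\qquad L=\frac{t_*}{5M_p^2\delta},\qquad b=\lfloor L^2/3\rfloor\asymp(n/\log p)^{(1-q)/(2-q)}=O(p^{1/8}).
\]
We have $\|G-B\T\Sigma B\|_\infty\le4M_p^2\delta$ and $\|B\T\Sigma B\|_2\le4\kappa M_p^2$. Hence each column of $G$ has $O(\delta^{-2})=O(n)$ entries above the threshold, and $O(pn)$ pairs are flagged. One step costs $p^{2+o(1)}/b+O(pn^2b)=p^{2+o(1)}/b$.

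Theorem \ref{t3} now gives the stated error. The total time is $p^{o(1)}(p^{1.69}+p^2/b+p^2/d)=p^{2+o(1)}n^{-\zeta}$. \hfill$\square$

\medskip
These two proofs use (A2) only through \eqref{pilot} and the boundedness of the variances. It remains to verify \eqref{pilot} for the other pilots.

\medskip\noindent\textbf{Proof of Proposition \ref{p1}.}
The $W_k$ are independent and centered, with covariance $\Sigma$ and fourth moments at most some constant $K_2$. For two coordinates of $W_k$, let $\xi$ be the larger absolute value. Clipping changes their product by at most $\xi^2\mathbf 1\{\xi>H\}$, whose mean is at most $2K_2/H^2$. The clipped product is bounded by $H^2$ and has variance at most $K_2$. Bernstein's inequality and a union bound give \eqref{pilot}. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition \ref{p2}.}
Let $Z\in\mR^{p\times n}$ contain the latent Gaussian observations. Let $w_j$ be the quadratic Wasserstein distance between the empirical distribution of row $j$ of $Z$ and $N(0,1)$. By the quantile formula for this distance and Jensen's inequality, row $j$ of $U$ is within Euclidean distance $w_j$ of row $j$ of $Z/\sqrt n$.

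We have $\mE w_j^2\le C\log\log n/n$ \citep{bl}. Also $w_j$ is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration and $n\le p$, we get $\max_jw_j\le C\sqrt{\log p/n}$ with probability $1-O(p^{-1})$. The matrix $ZZ\T/n$ satisfies \eqref{pilot}, and by the Cauchy--Schwarz inequality so does $UU\T$. \hfill$\square$

\end{document}
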